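# High-Probability Consensus Time of Synchronous and Asynchronous Voter Model Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the discrete-time voter model on $n$ nodes with an arbitrary irreducible, aperiodic interaction matrix. Nodes update either all at once or one at a time. Vojnovic and Zhou gave high-probability consensus time bounds for both schedules, and noted that their asynchronous bound is at most $n$ times their synchronous bound. We ask whether the consensus times themselves are related in this way.

We show that, measured in rounds of $n$ updates, the high-probability consensus time under asynchronous updates is at most a universal constant times the synchronous one plus $O(\log n)$. The additive term is necessary. For lazy matrices the two times are of the same order. For reversible matrices, synchronous updates can be slower only through the mixing time of a single random walk, and this fails for directed networks. We also determine the high-probability consensus time of every matrix up to a universal constant. The main tool is a supermultiplicativity inequality for the probability that two stationary random walks do not meet, which holds without reversibility.

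## 1 Introduction

Interacting particle systems for opinion formation are studied under two timing conventions. In probability theory, each individual usually acts according to its own clock (Holley and Liggett, 1975). In distributed computing, all individuals usually act together in rounds (Hassin and Peleg, 2001). The two conventions have largely separate literatures.

In this paper, we compare them for the voter model. Let $A$ be a stochastic matrix on $V=\{1,\ldots,n\}$ with rows $a_u^\top$. The *synchronous* voter model is the Markov chain on $\{0,1\}^n$ in which, independently over $u\in V$,
$$
X_{t+1,u}\mid X_t\sim \mathrm{Ber}(a_u^\top X_t).
$$
In the *asynchronous* voter model, this rule is applied at each step to one uniformly chosen node, so that $n$ steps make a round. Let $\tau$ and $\tau'$ be the respective numbers of steps until all nodes agree. We study the quantiles
$$
T_A(\delta)=\min\{t:\max_x\mathbb P_x[\tau>t]\le\delta\},\qquad T'_A(\delta)=\min\{t:\max_x\mathbb P_x[\tau'>t]\le\delta\}
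$$
in the high-probability regime $\delta\le 1/n$.

Let $\pi$ be the stationary distribution of $A$ and $\pi^*=\min_v\pi_v$. Vojnovic and Zhou (2022) introduced conductance-type parameters $\Phi_A$ and $\Phi'_A$ for the two schedules, and bounded $T_A(\delta)$ and $T'_A(\delta)$ by $\log(1/(2\pi^*\delta))$ divided by the corresponding parameter. They observed that $n\Phi'_A\ge\Phi_A$. This compares two upper bounds, which can be far from the truth. It suggests the following question: *is there a network on which asynchrony really delays consensus?*

A change of time does not answer this question. Consensus is governed by two random walks being at the same node at the same time. Synchronous walks always have equal step counts, while asynchronous walks have equal step counts after $t$ rounds only with probability of order $t^{-1/2}$. For lazy reversible matrices one can compare Dirichlet forms, but this tool is not available for a general directed network.

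### 1.1 Related work

Consensus time bounds for synchronous updates were obtained by Hassin and Peleg (2001), Berenbrink et al. (2016) and Kanade, Mallmann-Trenn and Sauerwald (2019). Cooper and Rivera (2016) treated both schedules in one framework, with a separate parameter for each. For reversible chains in continuous time, Aldous (1991) bounded the meeting time by the maximum hitting time, and Oliveira (2012) did the same for the coalescence time. The discrete-time counterpart of the latter result was proved separately by Oliveira and Peres (2019). Astoquillca (2026) compares collision properties of discrete-time and continuous-time walks on bounded-degree graphs. We know of no earlier comparison of the consensus times, or of the meeting times, that holds for all stochastic matrices.

The closest result in form is due to Giakkoupis, Nazari and Woelfel (2016). They showed that asynchrony increases the high-probability spreading time of push–pull rumor spreading by at most a constant factor and an additive $O(\log n)$. Their coupling argument does not apply to meetings of walks. Comparisons for a single walk under different clocks appear in Chen and Saloff-Coste (2013) and Peres and Sousi (2015). For reversible chains, bounds on stationary hitting times by the principal eigenvalue are classical (Aldous and Brown, 1992).

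We use three ideas from earlier work. Lemma 3.1 starts from the non-negativity of distance covariance (Székely, Rizzo and Bakirov, 2007; Lyons, 2013). Lemma 4.2 is the second-moment argument for capacities of Benjamini, Pemantle and Peres (1995). Lemma 4.4 restarts walks in a common random flow, in the spirit of Propp and Wilson (1996).

### 1.2 Summary of our contributions

Let $\gamma_A$ be the exponential decay rate of $\max_x\mathbb P_x[\tau>t]$, and let $t_{\rm mix}(\delta)$ be the total variation mixing time of $A$. All implied constants below are universal, and $\delta\le 1/n$.

We show that, for every irreducible, aperiodic $A$,
$$
e^{-\gamma_At}\le\max_x\mathbb P_x[\tau>t]\le\frac{2}{\pi^*}e^{-\gamma_At}
\qquad\text{and}\qquad
T_A(\delta)\asymp t_{\rm mix}(\delta)+\frac{1}{\gamma_A}\log\frac1\delta .
$$
The first statement replaces $\Phi_A$ in the tail bound of Vojnovic and Zhou by the optimal rate.

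Our main result is that, for every such $A$,
$$
\frac1nT'_A(\delta)\le C\Big(T_A(\delta)+\log\frac1\delta\Big).
$$
If $a_{u,u}\ge1/2$ for all $u$, then $T'_A(\delta)/n\asymp T_A(\delta)$. If $A$ is reversible, then
$$
T_A(\delta)+\log\frac1\delta\asymp\frac1nT'_A(\delta)+t_{\rm mix}(\delta).
$$
Examples show that neither the additive term nor either hypothesis can be dropped.

For the *expected* consensus time we obtain the comparison up to a factor $\log n$, which is attained. We do not prove the additive form for expectations.

### 1.3 Organization of the paper

Section 2 reduces consensus times to meeting times. Section 3 contains the supermultiplicativity inequality (Theorem 3.1) and the order of the consensus time (Theorem 3.2). Section 4 compares meeting times (Theorem 4.1) and consensus times (Theorem 4.2), and gives the examples. The remaining proofs are in the appendices.

## 2 Preliminaries

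### 2.1 Model formulation

Throughout, $n\ge4$ and $A$ is irreducible and aperiodic. Consensus states are absorbing, so $\max_x\mathbb P_x[\tau>t]$ is submultiplicative in $t$, and likewise for $\tau'$. Hence the limits
$$
\gamma_A=-\lim_{t\to\infty}\frac1t\log\max_x\mathbb P_x[\tau>t],\qquad
\gamma'_A=-\lim_{t\to\infty}\frac1t\log\max_x\mathbb P_x[\tau'>t]
$$
exist. As in Vojnovic and Zhou (2022), we write $V_a(x)=a^\top x(1-a^\top x)$.

### 2.2 Markov chains background

Let $B$ be an irreducible stochastic matrix with stationary distribution $\pi$, and let $Y_0,Y_1,\ldots$ be a chain with transition matrix $B$. A *walk* stays at $Y_j$ for a time $H_j$, where the $H_j$ are i.i.d. and independent of $Y$. We use three *clocks*.

| Clock | Holding time | Kernel $p_t$ |
|---|---|---|
| unit (s) | $1$ | $B^t$ |
| geometric (g) | geometric on $\{1,2,\ldots\}$, mean $2$ | $((I+B)/2)^t$ |
| exponential (e) | exponential, mean $1$ | $e^{t(B-I)}$ |

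For the first two clocks, time is an integer and $\int dt$ denotes a sum. With the unit clock we assume that $B$ is aperiodic.

For independent walks $U$ and $U'$, let $\sigma=\inf\{t\ge0:U_t=U'_t\}$ be the meeting time. Define
$$
q_t(x,y)=\mathbb P_{x,y}[\sigma>t],\qquad q_t(x,\pi)=\sum_y\pi_yq_t(x,y),
$$
$$
q(t)=\sum_x\pi_xq_t(x,\pi),\qquad \bar q(t)=\max_{x,y}q_t(x,y),\qquad m(\delta)=\min\{t:\bar q(t)\le\delta\}.
$$
We add the clock as a subscript when needed. The function $\bar q$ is submultiplicative, so its decay rate $\gamma$ is well defined and
$$
\bar q(t)\ge e^{-\gamma t}. \tag{2.1}
$$

Each clock has a standard *coalescing flow* of random maps $F_{s,t}:V\to V$. In discrete time, every node independently draws a destination from $p_1$ at every step. In continuous time, it draws one from $B$ at the points of its own rate-one Poisson process. Maps over disjoint time intervals are independent, and $t\mapsto F_{s,t}(x)$ is a walk. Two such walks are independent until they meet and then stay together. Therefore
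$$
q_t(x,y)=\mathbb P[F_{0,t}(x)\ne F_{0,t}(y)]. \tag{2.2}
$$
This gives a triangle inequality and a coupling inequality:
$$
q_t(x,y)\le q_t(x,\pi)+q_t(y,\pi),\qquad \|p_t(x,\cdot)-\pi\|_{TV}\le q_t(x,\pi). \tag{2.3}
$$

Take $B=A$ with the unit clock. By the usual duality, the state at time $t$ of the synchronous voter model started from $x$ has the law of $x\circ F_{0,t}$. Hence
$$
\tfrac12\bar q(t)\le\max_x\mathbb P_x[\tau>t]\le(n-1)\bar q(t). \tag{2.4}
$$
The lower bound comes from a uniformly random $x$, and the upper bound is a union bound. In particular, $\gamma_A=\gamma_s$. The same bounds hold for the continuous-time voter model with the exponential clock.

**Lemma 2.1.** *For $B=A$ and $\delta\le1/n$,*
$$
\tfrac12m_s(\delta)\le T_A(\delta)\le2m_s(\delta),\qquad
\tfrac1{24}m_e(\delta)\le\tfrac1nT'_A(\delta)\le6m_e(\delta),\qquad
\tfrac1nT'_A(\delta)\ge\tfrac14\log\tfrac1\delta .
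$$

### 2.3 Miscellaneous definitions

The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write
$$
d(t)=\max_v\|A^t(v,\cdot)-\pi\|_{TV},\qquad t_{\rm mix}(\delta)=\min\{t:d(t)\le\delta\}.
$$
Recall that $d(kt)\le(2d(t))^k$.

For reversible $A$, let $t_{\rm rel}=1/(1-\lambda_*)$, where $\lambda_*$ is the largest modulus of an eigenvalue other than $1$. Then (Levin and Peres, 2017, Theorem 12.5)
$$
t_{\rm mix}(\delta)\ge(t_{\rm rel}-1)\log\frac1{2\delta}. \tag{2.5}
$$

## 3 Consensus time

The worst-case probability $\bar q$ is submultiplicative. In this section we show that the stationary probability $q$ satisfies the opposite inequality, up to a factor of two. We start from a fact about partitions.

**Lemma 3.1.** *Let $f$ and $g$ be any two maps defined on $V$, and let $\xi,\xi'$ be independent with distribution $\pi$. Then*
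$$
\mathbb P[f(\xi)\ne f(\xi'),\ g(\xi)\ne g(\xi')]\ge\tfrac12\,\mathbb P[f(\xi)\ne f(\xi')]\,\mathbb P[g(\xi)\ne g(\xi')].
$$

*Proof.* Let $(p_{ij})$ be the distribution of $(f(\xi),g(\xi))$, with marginals $(r_i)$ and $(s_j)$. Put
$$
\alpha=1-r_{f(\xi)},\qquad \beta=1-s_{g(\xi)},\qquad a=\mathbb E\alpha=1-\sum_ir_i^2,\qquad b=\mathbb E\beta=1-\sum_js_j^2 .
$$
The left-hand side equals $a+b-1+\sum_{i,j}p_{ij}^2$. Expanding $\sum_{i,j}(p_{ij}-r_is_j)^2\ge0$ gives
$$
\sum_{i,j}p_{ij}^2\ge2\,\mathbb E[(1-\alpha)(1-\beta)]-(1-a)(1-b).
$$
So the left-hand side is at least $2\mathbb E[\alpha\beta]-ab$.

For every $i$ we have $a\le1-r_i^2\le2(1-r_i)$. Hence $\alpha\ge a/2$, and likewise $\beta\ge b/2$. Thus $\mathbb E[(\alpha-a/2)(\beta-b/2)]\ge0$, that is, $\mathbb E[\alpha\beta]\ge3ab/4$. The claim follows. ∎

**Theorem 3.1.** *For each of the three clocks and all $s,t\ge0$,*
$$
q(s+t)\ge\tfrac12q(s)q(t).
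$$
*Consequently, $q(t)\le2e^{-\gamma t}$ for all $t\ge0$.*

*Proof.* Run two independent stationary walks on $[0,s+t]$ and condition on their positions $(x,y)$ at time $s$. The past and the future are then independent. The reversed past consists of two independent walks with the same clock and the time-reversed matrix $B^*$.

Let $F$ and $F^*$ be independent flows for $B$ and $B^*$. By (2.2),
$$
q(s+t)=\mathbb P\big[F^*_{0,s}(\xi)\ne F^*_{0,s}(\xi'),\ F_{0,t}(\xi)\ne F_{0,t}(\xi')\big],
$$
with $\xi,\xi'$ as in Lemma 3.1 and independent of the flows. Apply the lemma given the flows, and then average using their independence. Time reversal gives $\mathbb P[F^*_{0,s}(\xi)\ne F^*_{0,s}(\xi')]=q(s)$, so the first claim follows.

Iterating, $(q(t)/2)^k\le q(kt)\le\bar q(kt)$. Take $k$-th roots and let $k\to\infty$. ∎

The rate $\gamma$ is an asymptotic quantity. Theorem 3.1 shows that it controls the stationary tail at every time, with prefactor $2$, however far $B$ is from being reversible.

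**Corollary 3.1.** *For every initial state $x$ and every $t\ge0$, $\mathbb E_x[V_\pi(X_t)]\le e^{-\gamma_At}$. Moreover,*
$$
e^{-\gamma_At}\le\max_x\mathbb P_x[\tau>t]\le\frac2{\pi^*}e^{-\gamma_At}.
$$

*Proof.* We have $V_\pi(x)=\frac12\sum_{v,w}\pi_v\pi_w\mathbb I_{\{x_v\ne x_w\}}$. Duality therefore gives $\mathbb E_x[V_\pi(X_t)]\le q(t)/2\le e^{-\gamma_At}$. Outside consensus $V_\pi\ge\pi^*/2$, so the upper bound follows from Markov's inequality. The lower bound follows from submultiplicativity. ∎

When $\pi^*$ is very small, the two sides of Corollary 3.1 are far apart. The next theorem closes the gap between the resulting bounds on $T_A(\delta)$.

**Theorem 3.2.** *For $\delta\le1/n$,*
$$
\max\Big\{\frac12t_{\rm mix}(\delta),\ \frac1{\gamma_A}\log\frac1\delta\Big\}\le T_A(\delta)\le10\,t_{\rm mix}(\delta)+\frac4{\gamma_A}\log\frac1\delta .
$$

*Proof.* By (2.3) and Lemma 2.1, $t_{\rm mix}(\delta)\le m_s(\delta)\le2T_A(\delta)$. The other lower bound follows from Corollary 3.1.

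For the upper bound, ignoring meetings before time $s$ gives $\bar q(s+t)\le2d(s)+q(t)$. For $s=4t_{\rm mix}(\delta)$ we have $2d(s)\le2(2\delta)^4\le\delta/2$. For $t=\lceil\gamma_A^{-1}\log(4/\delta)\rceil$, Theorem 3.1 gives $q(t)\le\delta/2$. Since $t_{\rm mix}(\delta)\ge1$ and $\delta\le1/4$,
$$
m_s(\delta)\le5t_{\rm mix}(\delta)+2\gamma_A^{-1}\log(1/\delta).
$$
Now use Lemma 2.1. ∎

### 3.1 Discussion and comparison with earlier bounds

The parameter of Vojnovic and Zhou is
$$
\Phi_A=\min_{x\notin\{\mathbf 0,\mathbf 1\}}\frac{\sum_u\pi_u^2V_{a_u}(x)}{V_\pi(x)}.
$$
Their drift inequality $\mathbb E[V_\pi(X_{t+1})\mid X_t]\le(1-\Phi_A)V_\pi(X_t)$ implies $\gamma_A\ge\Phi_A$. By Corollary 3.1, $\mathbb E_x[e^{\theta\tau}]$ is finite for all $x$ if and only if $\theta<\gamma_A$. Thus $\gamma_A$ is the exact threshold in their exponential moment bound.

The two parameters can be very different. Let $a_{v,v+1}=1$ for $v<n$ and $a_{n,1}=a_{n,2}=1/2$. This matrix is irreducible and aperiodic, so $\gamma_A>0$. However, the state $x=e_3$ shows that $\Phi_A=0$. In particular, the positivity of $\Phi_A$ asserted in that paper needs a further hypothesis.

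## 4 Synchronous versus asynchronous updates

### 4.1 Meeting times under a change of clock

Fix $B$. We consider two changes of clock at once: from unit to exponential, and from exponential to geometric. In each case we call the first clock the *source* and the second the *target*. Quantities for the target carry a tilde.

The proof has two parts. We first show that the target walks meet quickly whenever both are outside a set of small stationary measure. We then show that they are very unlikely to spend much time in that set.

For $\lambda>0$, let
$$
G_\lambda(v,w)=\int_0^\infty e^{-\lambda t}p_t(v,w)^2\,dt .
$$
This is the discounted time that two walks started together at $v$ spend together at $w$.

**Lemma 4.1.** *For $0<\lambda\le1$ and all $v,w$, $\ \tilde G_{2\lambda}(v,w)\le CG_\lambda(v,w)$.*

The mean time that two stationary walks spend together does not depend on the clock. By Lemma 4.1, under the target clock this time comes in bursts that are at most a constant factor longer. Meetings must therefore be comparably frequent.

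**Lemma 4.2.** *For $0<\lambda\le1$ and walks started from $\pi\otimes\pi$, $\ \tilde{\mathbb E}[e^{-2\lambda\sigma}]\ge c\,\mathbb E[e^{-\lambda\sigma}]$.*

The next two lemmas assume that, for some integer $\ell\ge1$, the source clock satisfies
$$
q(t)\le2e^{-t/\ell}\quad\text{for all }t\ge0. \tag{4.1}
$$

**Lemma 4.3.** *Assume (4.1). For every $\eta>0$ there is an integer $K$, depending only on $\eta$, such that $\tilde q(K\ell)\le\eta$.*

For a set $D\subseteq V$, let $O_D(t)$ be the time that a walk spends in $D$ during $[0,t)$. The next lemma turns the stationary meeting tail into a large deviation bound for a single walk. It involves no worst-case mixing time.

**Lemma 4.4.** *Assume (4.1). Let $0<\eta<1$ and $L=\lceil9/\eta\rceil\ell$. If $\pi(D)\le\eta$, then a stationary source walk satisfies, for every $t$,*
$$
\mathbb P[O_D(t)>L+3\eta t]\le2e^{-\eta^2(t/L-1)}.
$$

Unlike meetings, occupation times of a single walk are easily carried from one clock to another.

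**Lemma 4.5.** *For every $x\in V$, $D\subseteq V$ and integer $t\ge1$,*
$$
\tilde{\mathbb P}_x[O_D(t)>t/4]\le\mathbb P_x[O_D(4t)>t/32]+4e^{-ct}.
$$

We now combine these lemmas.

**Theorem 4.1.** *For both changes of clock and every $\delta\le1/4$,*
$$
\tilde m(\delta)\le C\Big(m(\delta)+\log\frac1\delta\Big).
$$

*Proof.* Let $T=m(\delta)$ and $\ell=\lceil T/\log(1/\delta)\rceil$. By (2.1), $\gamma\ge1/\ell$, so (4.1) holds by Theorem 3.1. Note that
$$
T\le\ell\log(1/\delta)\le T+\log(1/\delta).
$$
Fix $\eta=1/1000$.

*The exceptional set.* By Lemma 4.3, there is $L'=K'\ell$, with $K'$ a universal integer, such that $\tilde q(L')\le\eta/4$. Let
$$
D=\{x:\tilde q_{L'}(x,\pi)>1/4\}.
$$
Markov's inequality gives $\pi(D)\le\eta$. By (2.3),
$$
\tilde q_{L'}(x,y)\le1/2\qquad\text{for all }x,y\notin D. \tag{4.2}
$$

*Time spent in $D$.* Let $t=\lceil K''\ell\log(1/\delta)\rceil$ for a large universal constant $K''$, and let $L$ be as in Lemma 4.4. In the source flow, the walk from any $x$ agrees with a stationary walk from time $3T$ onwards, except with probability $\bar q(3T)\le\delta^3$. For large $K''$ we have $3T+L+12\eta t\le t/32$. Hence Lemmas 4.4 and 4.5 give
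$$
\tilde{\mathbb P}_x[O_D(t)>t/4]\le\delta^3+2e^{-\eta^2(4t/L-1)}+4e^{-ct}\le2\delta^3,
$$
where the last step again holds for large $K''$.

Take two independent target walks from arbitrary nodes. Except with probability $4\delta^3$, they are simultaneously outside $D$ for at least half of $[0,t)$.

*Repeated attempts.* Let $S_1$ be the first time at which both walks are outside $D$. Let $S_{i+1}$ be the first such time that is at least $S_i+L'$. The intervals $[S_i,S_i+L')$ cover all times at which both walks are outside $D$. So, on the event above, $S_k<t$ for $k=\lceil t/(2L')\rceil$.

By (4.2) and the strong Markov property, the probability that $S_k<\infty$ and $\sigma>S_k+L'$ is at most $2^{-k}$. For large $K''$, the probability of not meeting by time $t+L'$ is therefore at most
$$
4\delta^3+2^{-k}\le5\delta^3\le\delta .
$$
Finally, $t+L'\le C\ell\log(1/\delta)\le C(T+\log(1/\delta))$. ∎

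### 4.2 Consensus times

For reversible matrices we need one further estimate.

**Lemma 4.6.** *If $B=A$ is reversible, then $1/\gamma_s\le48/\gamma_e+25\,t_{\rm rel}$.*

The following is our main theorem.

**Theorem 4.2.** *Let $A$ be irreducible and aperiodic, and let $\delta\le1/n$.*

*(a) We have*
$$
\frac1nT'_A(\delta)\le C\Big(T_A(\delta)+\log\frac1\delta\Big).
$$

*(b) If $a_{u,u}\ge1/2$ for all $u$, then $\frac1nT'_A(\delta)\asymp T_A(\delta)$.*

*(c) If $A$ is reversible, then $T_A(\delta)+\log\frac1\delta\asymp\frac1nT'_A(\delta)+t_{\rm mix}(\delta)$.*

*Proof.* (a) Apply Theorem 4.1 to $B=A$ with the change from the unit to the exponential clock, and use Lemma 2.1.

(b) Two nodes both keep their states for $t$ rounds with probability at least $4^{-t}$. Hence $T_A(\delta)\ge c\log(1/\delta)$, and (a) gives $T'_A(\delta)/n\le CT_A(\delta)$.

For the converse, let $B=2A-I$, which is an irreducible stochastic matrix. The unit clock for $A$ is the geometric clock for $B$. The exponential clock for $A$ is that for $B$ slowed down by a factor of two. Theorem 4.1 for the change from the exponential to the geometric clock, together with Lemma 2.1, gives
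$$
T_A(\delta)\le C\big(T'_A(\delta)/n+\log(1/\delta)\big)\le CT'_A(\delta)/n .
$$

(c) By (a) and Theorem 3.2, the right-hand side is at most $C$ times the left-hand side. Conversely, Theorem 3.2 and Lemma 4.6 give
$$
T_A(\delta)\le C\Big(t_{\rm mix}(\delta)+\Big(\frac1{\gamma_e}+t_{\rm rel}\Big)\log\frac1\delta\Big).
$$
By (2.1), $\gamma_e^{-1}\log(1/\delta)\le m_e(\delta)$. By (2.5), $t_{\rm rel}\log(1/\delta)\le2t_{\rm mix}(\delta)+\log(1/\delta)$. By Lemma 2.1, both $m_e(\delta)$ and $\log(1/\delta)$ are at most $CT'_A(\delta)/n$. ∎

The first part of the next corollary is the counterpart of $n\Phi'_A\ge\Phi_A$ for the true decay rates.

**Corollary 4.1.** *For every irreducible, aperiodic $A$,*
$$
n\gamma'_A\ge c\min\{\gamma_A,1\}\qquad\text{and}\qquad\frac1n\max_x\mathbb E_x[\tau']\le C\log(n)\max_x\mathbb E_x[\tau].
$$
*If $a_{u,u}\ge1/2$ for all $u$, then $n\gamma'_A\asymp\gamma_A$.*

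*Proof.* For the rates, divide (a) and (b) by $\log(1/\delta)$ and let $\delta\to0$. For the expectations, Markov's inequality and submultiplicativity give
$$
T_A(1/n)\le C\log(n)\max_x\mathbb E_x[\tau],\qquad \max_x\mathbb E_x[\tau']\le2T'_A(1/n).
$$
Now use (a) and $\max_x\mathbb E_x[\tau]\ge1$. ∎

For worst-case expected *meeting* times no logarithm is lost, because they are of order $m(1/4)$ and Theorem 4.1 applies with $\delta=1/4$.

### 4.3 Examples

**One dominant node.** Let every row of $A$ equal $\pi^\top$, where $\pi$ has full support and $\pi_1=1-n^{-2}$. In one synchronous step, all nodes copy node $1$ with probability at least $1-1/n$. Thus $T_A(1/n)=1$ and $\max_x\mathbb E_x[\tau]\le4/3$. By Lemma 2.1, $T'_A(1/n)/n\ge\frac14\log n$. So the additive term in Theorem 4.2(a) is necessary.

Now start the asynchronous model from $e_1$. Node $1$ changes state with probability at most $n^{-3}$ per step. While it keeps its state, consensus requires every other node to update. By the coupon collector bound, $\mathbb E_{e_1}[\tau']\ge cn\log n$. So the factor $\log n$ in Corollary 4.1 is attained.

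**Directed path with restarts.** Let $a_{v,v+1}=1$ for $v<n$, and $a_{n,v}=1/n$ for all $v$. We show in Appendix C that
$$
t_{\rm mix}(1/n)\le Cn\log n,\qquad \frac1nT'_A(1/n)\le Cn^{3/2}\log n,\qquad T_A(1/n)\ge cn^2\log n .
$$
Here asynchrony speeds up consensus by a factor of at least $c\sqrt n$, although a single synchronous walk mixes quickly. So laziness cannot be dropped from Theorem 4.2(b), and reversibility cannot be dropped from Theorem 4.2(c).

## Appendix A. Preliminaries

### A.1 Proof of Lemma 2.1

Recall that $\delta\le1/n\le1/4$. By (2.4) and submultiplicativity,
$$
\max_x\mathbb P_x[\tau>2m_s(\delta)]\le n\delta^2\le\delta,\qquad \bar q_s(2T_A(\delta))\le(2\delta)^2\le\delta .
$$
This proves the first claim.

Write $T'=T'_A(\delta)$. Two nodes that initially disagree are both left without an update for $k$ steps with probability $(1-2/n)^k\ge e^{-4k/n}$. This proves the third claim. In particular, $T'\ge\log(1/\delta)$.

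The continuous-time voter model is the asynchronous model with its steps made at the points of a rate-$n$ Poisson process. Its consensus time $\tau^c$ therefore satisfies $\mathbb P_x[\tau^c>t]=\mathbb P_x[\tau'>N]$, where $N\sim\mathrm{Poi}(nt)$ is independent of $\tau'$.

For $t=3m_e(\delta)$, Markov's inequality for $N$ and (2.4) give
$$
\tfrac12\mathbb P_x[\tau'>2nt]\le\mathbb P_x[\tau^c>t]\le n\delta^3\le\delta/2 .
$$
Hence $T'\le6nm_e(\delta)$.

For $t=24T'/n$, the Chernoff bound gives $\mathbb P[N<3T']\le e^{-3T'}\le\delta^3$. Also $\mathbb P_x[\tau'>3T']\le\delta^3$. By (2.4), $\bar q_e(t)\le4\delta^3\le\delta$, so $m_e(\delta)\le24T'/n$. ∎

## Appendix B. Synchronous versus asynchronous updates

### B.1 Proof of Lemma 4.1

Write $b_j=B^j(v,w)$.

*Unit to exponential.* By Jensen's inequality, $\tilde p_t(v,w)^2\le\sum_je^{-t}t^jb_j^2/j!$. Since $e^\lambda\le1+2\lambda$ on $[0,1]$,
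$$
\tilde G_{2\lambda}(v,w)\le\sum_j(1+2\lambda)^{-j-1}b_j^2\le G_\lambda(v,w).
$$

*Exponential to geometric.* Expanding the squares,
$$
G_\lambda(v,w)=\sum_{j,k}b_jb_k\binom{j+k}j(2+\lambda)^{-j-k-1}\ge\frac13\sum_{j,k}b_jb_ke^{-\lambda(j+k)}\binom{j+k}j2^{-j-k},
$$
$$
\tilde G_{2\lambda}(v,w)\le\sum_{j,k}b_jb_ke^{-\lambda(j+k)}\Gamma(j,k),\qquad\text{where }\ \Gamma(j,k)=\sum_{t\ge0}4^{-t}\binom tj\binom tk .
$$
The second line uses that only $t\ge\max\{j,k\}$ contributes. It remains to prove
$$
\Gamma(j,k)\le C\binom{j+k}j2^{-j-k}. \tag{B.1}
$$

The generating function of $\Gamma$ is
$$
\sum_{j,k}\Gamma(j,k)y^jz^k=\frac1{1-(1+y)(1+z)/4}=\frac{4/3}{(1-y/3)(1-z/3)-4yz/9}.
$$
Expanding in powers of $4yz/9$ gives $\Gamma(j,k)=\frac43\mathbb P[S=S']$, where $S\sim\mathrm{Bin}(j,2/3)$ and $S'\sim\mathrm{Bin}(k,2/3)$ are independent.

By symmetry assume $j\ge k$. If $k=0$, then (B.1) is immediate. Otherwise let $r=k/j$. Tilting the law of $S$ by $r^S$ gives $\mathrm{Bin}(j,2k/(j+2k))$. This distribution has variance at least $2k/9$, so its largest atom is at most $C/\sqrt k$. Tilting the law of $S'$ by $r^{-S'}$ as well,
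$$
\mathbb P[S=S']\le\frac C{\sqrt k}\,\mathbb E[r^S]\,\mathbb E[r^{-S'}]=\frac C{\sqrt k}\Big(\frac{j+2k}{3j}\Big)^j\Big(\frac{k+2j}{3k}\Big)^k .
$$
By the weighted arithmetic–geometric mean inequality,
$$
\Big(\frac{j+2k}3\Big)^j\Big(\frac{k+2j}3\Big)^k\le\Big(\frac{j^2+4jk+k^2}{3(j+k)}\Big)^{j+k}\le\Big(\frac{j+k}2\Big)^{j+k}.
$$
Stirling's formula gives $\binom{j+k}j\ge ck^{-1/2}(j+k)^{j+k}/(j^jk^k)$. This proves (B.1). ∎

### B.2 Proof of Lemma 4.2

For the source clock, let
$$
\nu(w)=\mathbb E[e^{-\lambda\sigma};U_\sigma=w],\qquad \phi=\sum_w\nu(w)=\mathbb E[e^{-\lambda\sigma}],\qquad Z=\int_0^\infty e^{-\lambda t}dt\le\frac2\lambda .
$$
Stationarity and the strong Markov property at $\sigma$ give
$$
\sum_v\nu(v)G_\lambda(v,w)=Z\pi_w^2. \tag{B.2}
$$

Now run two stationary target walks. Let $\zeta$ be an independent exponential random variable with rate $2\lambda$, put $f(w)=\nu(w)/\pi_w^2$, and define
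$$
R=\int_0^\infty\mathbb I_{\{t<\zeta\}}\mathbb I_{\{U_t=U'_t\}}f(U_t)\,dt .
$$
Let $\tilde Z=\int_0^\infty e^{-2\lambda t}dt\ge1/(2\lambda)$, with the target's time measure. Then $\tilde{\mathbb E}[R]=\tilde Z\phi$. By the Markov property, Lemma 4.1 and (B.2),
$$
\tilde{\mathbb E}[R^2]\le2\tilde Z\sum_{v,w}\nu(v)\tilde G_{2\lambda}(v,w)f(w)\le C\tilde ZZ\phi .
$$
The event $R>0$ implies $\sigma<\zeta$. By the Cauchy–Schwarz inequality,
$$
\tilde{\mathbb E}[e^{-2\lambda\sigma}]\ge\tilde{\mathbb P}[R>0]\ge\frac{\tilde Z\phi}{CZ}\ge c\phi. \qquad ∎
$$

### B.3 Proof of Lemma 4.3

*A constant chance of meeting.* By (4.1), $q(2\ell)\le1/2$, so $\mathbb E[e^{-\sigma/\ell}]\ge e^{-2}/2$. Lemma 4.2 with $\lambda=1/\ell$ gives $\tilde{\mathbb E}[e^{-2\sigma/\ell}]\ge c$. Hence there are a universal integer $K_1$ and a universal $c_1>0$ such that
$$
\tilde q(K_1\ell)\le1-c_1 .
$$

*Mixing on average.* Let $\Delta(t)=\sum_x\pi_x\|p_t(x,\cdot)-\pi\|_{TV}$. This function is non-increasing, and $\Delta(t)\le q(t)$ by (2.3). We claim that, for integers $t$,
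$$
\tilde\Delta(16t)\le\Delta(t)+\varepsilon_t, \tag{B.3}
$$
where $\varepsilon_t\to0$ is a universal sequence.

For the change from the unit to the exponential clock, take $\varepsilon_t=\mathbb P[\mathrm{Poi}(16t)<t]$.

For the other change, compare $\mathrm{Bin}(16t,1/2)$ with the independent sum $\mathrm{Poi}(2t)+\mathrm{Bin}(9t,2/3)$. Each is a sum of $t$ i.i.d. integer random variables with span one, mean $8$ and variance $4$. By the local central limit theorem, their total variation distance $\varepsilon_t$ tends to zero. Thus every row of $((I+B)/2)^{16t}$ is within $\varepsilon_t$ of the corresponding row of
$$
e^{2t(B-I)}\big((I+2B)/3\big)^{9t}.
$$
The second factor is stochastic and preserves $\pi$, so (B.3) follows.

By (4.1), (B.3) and $\ell\ge1$, there is an integer $K_2$, depending only on $\eta$, such that $\tilde\Delta(K_2\ell)\le c_1\eta/4$.

*Iteration.* On the event $\sigma>t$, the positions of two stationary target walks at time $t$ have a sub-probability distribution that is at most $\pi\otimes\pi$ and has mass $\tilde q(t)$. From positions $(x,y)$, the probability of no meeting during $[K_2\ell,(K_1+K_2)\ell]$ is at most
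$$
1-c_1+\|\tilde p_{K_2\ell}(x,\cdot)-\pi\|_{TV}+\|\tilde p_{K_2\ell}(y,\cdot)-\pi\|_{TV}.
$$
Therefore
$$
\tilde q(t+(K_1+K_2)\ell)\le(1-c_1)\tilde q(t)+c_1\eta/2 .
$$
After $k$ iterations, $\tilde q(k(K_1+K_2)\ell)\le(1-c_1)^k+\eta/2$. Choose $k$ with $(1-c_1)^k\le\eta/2$. ∎

### B.4 Proof of Lemma 4.4

Write $K=\lceil9/\eta\rceil$ and $r=\lfloor t/L\rfloor$, and call $[kL,(k+1)L)$ block $k$. Let $\xi_0,\xi_1,\ldots$ be i.i.d. with distribution $\pi$ and independent of the flow. Define the stationary walks
$$
W^j_s=F_{jL,s}(\xi_j),\qquad s\ge jL .
$$
We bound the occupation time of $W^0$. Let $\omega_k$ consist of $\xi_k$ and the flow from time $kL$ to time $(k+1)L$. The $\omega_k$ are independent.

For $1\le j<k$, let $E(j,k)$ be the event that $W^{j-1}_{kL}\ne W^j_{kL}$. It depends only on the $\omega_i$ with $i$ in
$$
I=\{j-1,\ldots,k-1\},\qquad |I|\ge2 .
$$
At time $jL$ these two walks have joint distribution $\pi\otimes\pi$, independently of the later flow. So (4.1) gives
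$$
\mathbb P[E(j,k)]\le2e^{-K(|I|-1)}\le e^{-K|I|/4}. \tag{B.4}
$$

Call block $k\in\{1,\ldots,r\}$ *bad* if $E(j,k)$ occurs for some $j$. If block $k$ is not bad, then $W^0=W^{k-1}$ throughout it. Let $R_k$ be the fraction of block $k$ that $W^{k-1}$ spends in $D$, and let $b$ be the number of bad blocks. Then
$$
O_D(t)\le L\Big(1+b+\sum_{k=1}^rR_k\Big). \tag{B.5}
$$

*Bad blocks.* Take the largest bad $k$ and an interval $I$ witnessing that it is bad. Then take the largest bad $k'$ with $k'-1<\min I$, and continue in this way. This produces disjoint intervals in $\{0,\ldots,r-1\}$ whose union contains $k-1$ for every bad $k$. Their total size is therefore at least $b$.

There are at most $3^r$ families of disjoint intervals in $\{0,\ldots,r-1\}$. Events attached to disjoint intervals are independent. By (B.4),
$$
\mathbb P[b\ge\eta r]\le3^re^{-K\eta r/4}\le e^{-r}.
$$

*The variables $R_k$.* Each $R_k$ lies in $[0,1]$, has mean $\pi(D)\le\eta$, and depends only on $\omega_{k-1}$ and $\omega_k$. Apply Hoeffding's lemma to the odd and even indices separately, and combine the two bounds by the Cauchy–Schwarz inequality. This gives
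$$
\mathbb E\Big[e^{\theta\sum_k(R_k-\pi(D))}\Big]\le e^{\theta^2r/4}.
$$
With $\theta=2\eta$, we obtain $\mathbb P[\sum_kR_k\ge2\eta r]\le e^{-\eta^2r}$.

The lemma follows from (B.5), since $t/L-1\le r\le t/L$. ∎

### B.5 Proof of Lemma 4.5

Build both walks from the same chain $Y$, with holding times $H_j$ and $\tilde H_j$. The $H_j$ have mean $1$ and the $\tilde H_j$ have mean $1$ or $2$. Both have exponential tails. Let $J=\{0\le j<2t:Y_j\in D\}$.

Given $Y$, Chernoff bounds show that each of the following fails with probability at most $e^{-ct}$:

1. $\sum_{j<2t}\tilde H_j\ge t$;
2. $\sum_{j<2t}H_j\le4t$;
3. if $|J|\le t/16$, then $\sum_{j\in J}\tilde H_j\le t/4$;
4. if $|J|>t/16$, then $\sum_{j\in J}H_j>t/32$.

Suppose that all four hold and that the target walk spends more than $t/4$ in $D$ before time $t$. By 1 and 3, $|J|>t/16$. By 2 and 4, the source walk then spends more than $t/32$ in $D$ before time $4t$. ∎

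### B.6 Proof of Lemma 4.6

Work in $L^2(\pi\otimes\pi)$ with the Dirichlet forms
$$
\mathcal E_s(f)=\langle f,(I-A\otimes A)f\rangle,\qquad \mathcal E_e(f)=\langle f,(2I-A\otimes I-I\otimes A)f\rangle .
$$
Consider functions of unit norm that vanish on the diagonal of $V\times V$. By the Rayleigh principle and the Perron–Frobenius theorem, the minimum of $\mathcal E_e$ over these functions is $\gamma_e$. The minimum of $\mathcal E_s$ is $\beta=1-e^{-\gamma_s}\le\gamma_s$, and it is attained at some $f\ge0$.

If $\beta t_{\rm rel}>1/25$, then $1/\gamma_s\le25t_{\rm rel}$ and we are done. Otherwise $\mathrm{Var}(f)\le\beta t_{\rm rel}\le1/25$. The mean of $f$ then lies in $[\sqrt{24/25},1]$, and $f_1=\min\{f,1\}$ has mean at least $\sqrt{24/25}-1/5\ge3/4$. Truncation does not increase a Dirichlet form, so $\mathcal E_s(f_1)\le\beta$.

Define
$$
g=(I+A\otimes I)f_1,\qquad h=(g-1)_+ .
$$
On the diagonal, $f_1=0$ and $(A\otimes I)f_1\le1$, so $h$ vanishes there. The mean of $h$ is at least $2\cdot\frac34-1$, so $\|h\|\ge1/2$.

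For $a,b\in[-1,1]$ we have
$$
(1+a)^2(2-a-b)\le12(1-ab).
$$
Indeed, if $a,b\ge0$, then $2-a-b\le2(1-ab)$. If $a\ge0>b$, then $1-ab\ge1$. If $a<0$, then $1-ab\ge1+a$.

Expanding $f_1$ in products of eigenvectors of $A$ now gives
$$
\mathcal E_e(h)\le\mathcal E_e(g)\le12\,\mathcal E_s(f_1)\le12\beta .
$$
Hence $\gamma_e\le48\beta\le48\gamma_s$. ∎

## Appendix C. Voter model on a directed path with restarts

For the second example of Section 4.3, $\pi_v=2v/(n(n+1))$.

**Mixing.** Within $n$ steps, a walk leaves node $n$ and is then uniformly distributed. The uniform distribution dominates $\pi/2$, and this domination is preserved by $A$. Hence $A^j(x,\cdot)\ge\pi/2$ for all $j\ge n$. It follows that $d(kn)\le2^{-k}$, so $t_{\rm mix}(1/n)\le Cn\log n$.

**Synchronous updates.** Two walks at distinct nodes can meet in the next step only if one of them is at node $n$, and they then meet with probability $1/n$. Therefore
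$$
1-q_s(t)\le\|\pi\|_2^2+\frac{2\pi_nt}n\le\frac25+\frac{4t}{n^2}.
$$
For $t=\lfloor n^2/16\rfloor$ this gives $q_s(t)\ge1/3$. By Theorem 3.1, $\gamma_A\le C/n^2$. By Theorem 3.2, $T_A(1/n)\ge cn^2\log n$.

**Asynchronous updates.** Use the exponential clock, and let $N_t\sim\mathrm{Poi}(t)$. For $t\ge2n$ we have $\mathbb P[N_t\ge n]\ge1/2$, so $p_t(x,\cdot)\ge\pi/4$. From any starting nodes, two walks therefore spend expected time at least $n\|\pi\|_2^2/16\ge1/16$ together during $[0,3n]$.

The column sums of $A$ are at most $1+1/n$. Separating the paths that have left node $n$ from those that have not,
$$
A^j(v,w)\le\mathbb I_{\{w=v+j\}}+(1+1/n)^j/n .
$$
Thus $p_t(v,w)\le\max_j\mathbb P[N_t=j]+e^3/n$ for $t\le3n$. Two walks started at the same node therefore spend expected time at most $C\sqrt n$ together during $[0,3n]$.

By the strong Markov property at $\sigma$, these two estimates give $\mathbb P_{x,y}[\sigma\le3n]\ge c/\sqrt n$ for all $x,y$. Hence $m_e(1/n)\le Cn^{3/2}\log n$, and Lemma 2.1 gives $T'_A(1/n)/n\le Cn^{3/2}\log n$. ∎

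## References

- D. Aldous. Meeting times for independent Markov chains. *Stochastic Processes and their Applications*, 1991.
- D. Aldous and M. Brown. Inequalities for rare events in time-reversible Markov chains I. In *Stochastic Inequalities*, IMS, 1992.
- J. Astoquillca. Collision properties in discrete and continuous time on bounded-degree graphs. arXiv:2608.23989, 2026.
- I. Benjamini, R. Pemantle and Y. Peres. Martin capacity for Markov chains. *Annals of Probability*, 1995.
- P. Berenbrink, G. Giakkoupis, A.-M. Kermarrec and F. Mallmann-Trenn. Bounds on the voter model in dynamic networks. *ICALP*, 2016.
- G.-Y. Chen and L. Saloff-Coste. Comparison of cutoffs between lazy walks and Markovian semigroups. *Journal of Applied Probability*, 2013.
- C. Cooper and N. Rivera. The linear voting model. *ICALP*, 2016.
- G. Giakkoupis, Y. Nazari and P. Woelfel. How asynchrony affects rumor spreading time. *PODC*, 2016.
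- Y. Hassin and D. Peleg. Distributed probabilistic polling and applications to proportionate agreement. *Information and Computation*, 2001.
- R. Holley and T. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability*, 1975.
- V. Kanade, F. Mallmann-Trenn and T. Sauerwald. On coalescence time in graphs: when is coalescing as fast as meeting? *SODA*, 2019.
- D. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.
- R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 2013.
- R. Oliveira. On the coalescence time of reversible random walks. *Transactions of the AMS*, 2012.
- R. Oliveira and Y. Peres. Random walks on graphs: new bounds on hitting, meeting, coalescing and returning. *ANALCO*, 2019.
- Y. Peres and P. Sousi. Mixing times are hitting times of large sets. *Journal of Theoretical Probability*, 2015.
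- J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 1996.
- G. Székely, M. Rizzo and N. Bakirov. Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 2007.
- M. Vojnovic and K. Zhou. Dynamics and inference for voter model processes. arXiv:2211.13628, 2022.
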